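# Minimum Control Energy of Coarsely Measured Dense Block Networks under Shared Group Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimum energy needed to control a large random network depends on which coarsely measured group of nodes is driven. The network is a dense stochastic block model with fixed parameters and self-loops. There is a fixed number of groups, of common size between $n^{\alpha}$ and $n^{1-\alpha}$, and a group is driven by one signal shared by its nodes. After division by a common factor, the energies converge jointly in law to $1/(s_jZ_j^2)$. The $Z_j$ are independent standard Gaussians, and the score $s_j$ comes from the Sinkhorn scaling of the edge variances. The limit persists when we condition on the exact coarse summary and the entire fine spectrum. These data therefore cannot identify the cheapest group, and we find the optimal probability of selecting it. In planted partition models with distinct community sizes, edge probabilities $p\ne q$ and $p+q<1$, average controllability ranks single-community groups in exactly the reverse order of their scores. It then does worse than a blind guess. We also show that the relative reachable volumes have a deterministic exponential rate, given by relative entropies of spectral densities.

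## 1 Introduction

This paper is about choosing where to stimulate a network that can be seen only at low resolution. An electrode on the brain reaches many neurons at once, and the connectivity data used to position it are also aggregated over many neurons. Ghoroghchian, Anguluri, Dasarathy and Draper [1] modeled this situation by a stochastic block model (SBM) observed through the edge densities between groups of nodes. They asked which group, driven as a whole, controls the fine-scale system with the least energy.

That energy is governed by the inverse of the controllability Gramian, which is severely ill conditioned. Following common practice in network neuroscience [2], the authors of [1] therefore estimate the trace of the Gramian, called *average controllability*. Two questions remain. Does this proxy select the right group? Does the coarse summary determine the right group at all?

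We answer both for dense SBMs by analyzing the inverse Gramian itself. All results are under Assumptions 1 and 2 below, with one input signal per group. Our contributions are the following.

1. In Section 3, we find the joint limit law of the minimum energies, conditionally on the coarse summary and the fine spectrum. This gives the best possible probability of selecting the cheapest group, which is less than one, and a rule that attains it.
2. In Section 4, we compare the volumes of the reachable sets. At exponential order, the best group is one that mixes the communities in their population proportions.
3. In Section 5, we show that average controllability reverses the energy ranking throughout a family of planted partition models.

### 1.1 Related work

*Control energy of complex networks.* Eigenvalue clustering forces exponentially large energy when there are few inputs [3, 4], and [3] warns that maximizing the trace can give poor control nodes. Yan et al. [5] use the Cauchy structure of the Gramian to predict exponential energy for a single driver. Heavy-tailed energies were observed numerically in [6], and limiting Gramian spectra of random networks were studied in [7]. See [8] for a recent survey. Comparing two groups requires precision beyond the exponential rate, because their energies turn out to differ by a factor of order one. We know of no earlier limit law for this factor.

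*Random graphs and matrices.* O'Rourke and Touri [9] proved that $G(n,1/2)$ is controllable from the all-ones vector with high probability. As they do, we use a symmetry of the model to create extra randomness. Our Lemma 3 adapts the least common denominator method of [10, 11], and Lemma 4 follows the treatment of eigenvalue gaps in [12]. We use the local law and eigenstate thermalization for Wigner-type matrices [13, 14, 15] as stated in Proposition 2. Lemma 7 borrows decoupling from [16], and its treatment of frequency ranges from local limit theorems for subgraph counts [17].

*Coarsened block models.* Community recovery from aggregated edges is studied in [18, 19], and estimation of average controllability in [1]. The obstruction found here remains even when all model parameters are known.

**Notation.** We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the Euclidean or operator norm. Positive constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. The variables $Z_1,Z_2,\dots$ are independent standard Gaussians.

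## 2 Preliminaries and Problem Statement

### 2.1 The stochastic block model

The $n$ nodes form communities $\mathcal V_1,\dots,\mathcal V_K$ of sizes $nd_1,\dots,nd_K$. The adjacency matrix $A$ is symmetric. Its entries on and above the diagonal are independent, with $A_{vv'}\sim\mathrm{Bernoulli}(Q_{kl})$ for $v\in\mathcal V_k$ and $v'\in\mathcal V_l$. Thus $\mathbb EA$ is constant on blocks, as in [1].

**Assumption 1 (Dense SBM).** The number $K$, the positive probability vector $d$ and the symmetric matrix $Q\in(0,1)^{K\times K}$ are fixed.

Put $D=\mathrm{Diag}(d)$, $\varrho=\rho(QD)$ and $S_{kl}=Q_{kl}(1-Q_{kl})$.

### 2.2 Fine graph and coarse measurements

The groups $\mathcal K_1,\dots,\mathcal K_m$ are disjoint sets of $r$ nodes, chosen independently of $A$. Group $j$ has $r\Phi_{jk}$ nodes in $\mathcal V_k$, and $\Phi_j$ denotes row $j$ of $\Phi$. With $w_j=r^{-1}\mathbf 1_{\mathcal K_j}$, the coarse summary is the $m\times m$ matrix
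$$\widetilde A_{jj'}=w_j^{\mathsf T}Aw_{j'}.$$
A group is *synchronized* if it lies in one community.

**Assumption 2 (Coarsening).** The number $m$ and the matrix $\Phi$ are fixed, and $n^\alpha\le r\le n^{1-\alpha}$ for a fixed $\alpha\in(0,1/2]$.

Limits are taken along values for which all $nd_k$ and $r\Phi_{jk}$ are integers.

### 2.3 Problem statement

Fix $\epsilon>0$ and let $A_{\rm nom}=A/(\epsilon+\rho(A))$. Driving group $j$ by a scalar signal gives the system and Gramian
$$x[t+1]=A_{\rm nom}x[t]+w_ju[t],\qquad \mathcal C_j=\sum_{t\ge0}A_{\rm nom}^tw_jw_j^{\mathsf T}A_{\rm nom}^t .$$
The minimum input energy needed to reach a target from the origin, averaged over unit targets, is
$$E_j=n^{-1}\operatorname{tr}\mathcal C_j^{-1},$$
with $E_j=\infty$ if $\mathcal C_j$ is singular. We want to find $j^*=\arg\min_jE_j$.

**Remark 1.** A shared signal is the actuation described in the introduction of [1]. The formal definitions there use the input matrix $\mathrm{Diag}(w_j)$, which gives each node of the group its own signal. Our energy and volume results concern the shared signal. Section 5 treats the average controllability of both models.

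## 3 Comparing Groups: Minimum Control Energy

By Sinkhorn's theorem [20], there is a unique positive vector $\sigma$ with
$$\sigma_k\sum_lS_{kl}d_l\sigma_l=1\qquad(k=1,\dots,K).\tag{1}$$
Define the *score* of group $j$ by
$$s_j=\frac{\Phi_j\sigma}{d^{\mathsf T}\sigma}.$$

**Theorem 1 (Limit law of the minimum energy).** Under Assumptions 1 and 2, all $\mathcal C_j$ are invertible w.h.p. There is a positive variable $\Xi_n$, depending on $A$ only through its spectrum, such that for every bounded continuous $F$,
$$\mathbb E\Big[F\Big(\frac{E_1}{\Xi_n},\dots,\frac{E_m}{\Xi_n}\Big)\,\Big|\,\widetilde A,\operatorname{spec}A\Big]\longrightarrow\mathbb E\,F\Big(\frac1{s_1Z_1^2},\dots,\frac1{s_mZ_m^2}\Big)$$
in probability. Also, in probability,
$$nE_j\,\lambda_{\min}(\mathcal C_j)\to1,\qquad \frac{\Xi_n^{1/n}}n\to e\,\varrho^2\prod_k\sigma_k^{2d_k}.$$

The energy thus has three factors. The first, $\Xi_n$, is superexponential and common to all groups. The second, $1/s_j$, carries the effect of the group's composition. The third, $Z_j^{-2}$, does not average out as the groups grow and is asymptotically independent of the coarse data. The worst-case energies $1/\lambda_{\min}(\mathcal C_j)$ obey the same law, with $n\Xi_n$ in place of $\Xi_n$.

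The proof shows that the cost comes from modes at the center of the spectrum. Community $k$ participates in those modes with intensity proportional to $\sigma_k$.

Define
$$\pi_j=\mathbb P\big(s_jZ_j^2=\max_{j'}s_{j'}Z_{j'}^2\big).$$

**Corollary 1 (Optimal selection).** Under Assumptions 1 and 2, let $m\ge2$. Let $\hat\jmath$ be any rule based on $\widetilde A$, $\operatorname{spec}A$, $Q$, $d$ and $\Phi$. Then
$$\mathbb P(\hat\jmath=j^*)=\mathbb E\,\pi_{\hat\jmath}+o(1).$$
The $\pi_j$ are ordered as the $s_j$ are. Hence the best limiting success probability is $\max_j\pi_j<1$, and it is attained by choosing a largest score. For $m=2$,
$$\pi_1=\tfrac2\pi\arctan\sqrt{s_1/s_2}.$$

Under synchronization and balance conditions of the kind used in [1], this rule can be learned.

**Proposition 1 (Learning the scores).** In addition to Assumptions 1 and 2, suppose that $Q$ is invertible, every community contains a synchronized group, and $d=\Phi^{\mathsf T}\mathbf 1/m$. Then the scores can be estimated consistently from $\widetilde A$ and $K$.

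## 4 Comparing Groups: Reachable Volume

The states reachable with unit energy form an ellipsoid whose volume is proportional to $(\det\mathcal C_j)^{1/2}$. To describe it, let $M(z)$ be the unique solution with positive imaginary parts of
$$-\frac1{M_k(z)}=z+\sum_lS_{kl}d_lM_l(z),\qquad\operatorname{Im}z>0.\tag{2}$$
Each $M_k$ is the Stieltjes transform of a probability density $\mu_k$, the local density of states of community $k$. Put
$$\mu=\sum_kd_k\mu_k,\qquad\mu^{(j)}=\sum_k\Phi_{jk}\mu_k,\qquad \mathrm{KL}_j=\int\mu\log\frac{\mu}{\mu^{(j)}} .$$

**Theorem 2 (Entropy formula for the volume).** Under Assumptions 1 and 2, each $\mathrm{KL}_j$ is finite, and in probability
$$\frac1n\log\frac{\det\mathcal C_j}{\det\mathcal C_{j'}}\longrightarrow \mathrm{KL}_{j'}-\mathrm{KL}_j .$$

The quantity $\mathrm{KL}_j$ is nonnegative and convex in $\Phi_j$, and it vanishes at $\Phi_j=d^{\mathsf T}$. A group that mirrors the population therefore has the best rate. Lemma 1 gives $s_j=\mu^{(j)}(0)/\mu(0)$, so every group with $s_j\neq1$ has a strictly worse rate.

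## 5 Comparison with Average Controllability

Let $\theta_j$ be the group average controllability of [1], that is, the trace of the Gramian with input matrix $\mathrm{Diag}(w_j)$. Its counterpart for a shared signal is $\operatorname{tr}\mathcal C_j$.

**Theorem 3 (Reversal of the ranking).** Under Assumptions 1 and 2, let $m=K\ge2$ and $\Phi=I$, and suppose that the $d_k$ are distinct. Let $Q_{kk}=p$ and $Q_{kl}=q$ for $k\ne l$, where $p\ne q$ and $p+q<1$. Then w.h.p., for all $j,j'$,
$$\theta_j>\theta_{j'}\iff\operatorname{tr}\mathcal C_j>\operatorname{tr}\mathcal C_{j'}\iff s_j<s_{j'} .$$
The group with the largest average controllability equals $j^*$ with probability tending to $\min_j\pi_j<1/K$.

By Corollary 1, no rule based on the coarse summary has a smaller limiting success probability. The edge probabilities simulated in [1], $p=0.05$ and $q=0.01$, satisfy the hypotheses.

**Example 1.** Let $m=K=2$, $\Phi=I$, $d=(\frac12,\frac12)$, $Q_{11}=\frac12$ and $Q_{22}=\delta<\frac12$. By (13) in the appendix, average controllability selects group 1 w.h.p. Equation (1) gives $S_{11}\sigma_1^2=S_{22}\sigma_2^2$. The selection is therefore correct with limiting probability
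$$\tfrac2\pi\arctan\big[(4\delta(1-\delta))^{1/4}\big],$$
which is arbitrarily small for small $\delta$.

## 6 Conclusion and Future Work

For dense SBMs with shared group inputs, we have determined how minimum energy and reachable volume depend on the driven group, and how much of the energy ranking a coarse summary can reveal. Since all the energies are superexponential, these results compare the standard metrics and do not make full control practical. We have not treated sparse graphs, independent inputs within a group, or conditioning on a summary with a growing number of groups.

## A Appendix

This appendix proves the results of Sections 3–5.

**Notation.** Put $N=A-\mathbb EA$ and $H=N/\sqrt n$. Fix $C_0$ with $\mathbb P(\|H\|>C_0)\le e^{-n}$; we work on the event $\|H\|\le C_0$. Let $\mathcal M$ be the span of the community indicators.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A/\sqrt n$, with orthonormal eigenvectors $u_i$. Put $x_i=\sqrt n\,u_i$, and let $\nu_i$ be the corresponding eigenvalues of $A_{\rm nom}$. By Weyl's inequality, $\rho(A)=n\varrho+O(\sqrt n)$, and there are two kinds of indices.

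- An *inner* index has $|\lambda_i|\le C_0$. Note that $(H-\lambda_i)u_i\in\mathcal M$.
- There are at most $K$ *outliers*, with $|\lambda_i|\asymp\sqrt n$. For these, $u_i=\bar u_i+Hu_i/\lambda_i$ with $\bar u_i\in\mathcal M$, so $\|u_i-\bar u_i\|\le Cn^{-1/2}$.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We write $\xi\prec\zeta$ if, for each $\varepsilon>0$, the event $|\xi|>n^\varepsilon\zeta$ has negligible probability. The distance from $t$ to $2\pi\mathbb Z$ is $\|t\|_{\mathbb T}$. For a set $B$ of nodes, $\mathrm{av}_B$ is the average over $B$, and $\varphi_B(x)=\mathrm{av}_B\,e^{\mathrm ix}$.

**Useful inequalities.** We use Hoeffding's inequality, also for sampling without replacement, and the following standard facts.

- **(T1)** Esseen's inequality: $\sup_y\mathbb P(|\xi-y|\le h)\le Ch\int_{|t|\le1/h}|\mathbb Ee^{\mathrm it\xi}|\,dt$.
- **(T2)** $|\mathbb Ee^{\mathrm itA_{vv'}}|\le\exp(-c\|t\|_{\mathbb T}^2)$.
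- **(T3)** If $|\zeta|=1$ and $k\in\mathbb N$, then $1-|\mathbb E\zeta^k|^2\le k^2(1-|\mathbb E\zeta|^2)$.

The matrix $H$ is of Wigner type, with a positive, piecewise constant variance profile. The following results therefore apply. Let $\omega_l,\psi_l$ be its ordered eigenvalues and orthonormal eigenvectors, and let $P_k$ be the coordinate projection onto $\mathcal V_k$.

**Proposition 2 (Known results).** The solution of (2) is bounded and $1/3$-Hölder continuous up to the real line, and $\mu$ is supported in $[-2,2]$ [14]. Moreover:

(a) [13, Cor. 1.10] Uniformly in $y$,
$$\#\{l:\omega_l\le y\}-n\int_{-\infty}^y\mu\;\prec\;\min\{1/\mu(y),\,n^{1/5}\}.$$

(b) [13, Thm. 1.13, Cor. 1.14] For deterministic unit vectors $e,e'$, we have $e^{\mathsf T}\psi_l\prec n^{-1/2}$. For fixed $\varepsilon>0$ and $\operatorname{Im}z\ge n^{\varepsilon-1}$,
$$e^{\mathsf T}\Big[(H-z)^{-1}-\sum_kM_k(z)P_k\Big]e'\prec(n\operatorname{Im}z)^{-1/2}.$$

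(c) [15, Thm. 2.3] Let $\bar\omega_l$ be the $l/n$ quantile of $\mu$. If $\mu(\bar\omega_l)$ and $\mu(\bar\omega_{l'})$ exceed a fixed positive constant, then
$$\psi_l^{\mathsf T}P_k\psi_{l'}-\delta_{ll'}\,d_k\mu_k(\bar\omega_l)/\mu(\bar\omega_l)\prec n^{-1/2}.$$

A grid argument makes (a) and (b) simultaneous in $y$ and in bounded $z$. By interlacing, (a) also holds for the $\lambda_i$. By (a) and Hölder continuity, (c) holds with $\omega_l$ in place of $\bar\omega_l$ and error $n^{-1/3}$.

### A.1 Lemma and Proof: The logarithmic potential

Put $U(z)=\int\log|y-z|\,\mu(y)\,dy$, and let $s_j(\lambda)=\mu^{(j)}(\lambda)/\mu(\lambda)$ where $\mu(\lambda)>0$.

**Lemma 1.** We have $\mu_k\asymp\mu$ and $\mu_k(0)=\sigma_k/\pi$, so $s_j(0)=s_j$. The function $U$ is Lipschitz, and
$$U(\lambda)-U(0)\ge c\lambda^2\quad(|\lambda|\le C_0),\qquad U(0)=-\tfrac12-\sum_kd_k\log\sigma_k .$$

*Proof.* By (2), $|M_k|\asymp1$ on bounded sets. Let $z=\lambda+\mathrm i\eta$. As in [14], set $\mathsf F_{kl}=|M_k|S_{kl}d_l|M_l|$. This matrix is self-adjoint for $\langle x,y\rangle=\sum_k d_kx_ky_k$. With entrywise division, (2) gives
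$$(I-\mathsf F)\frac{\operatorname{Im}M}{|M|}=\eta|M|,\qquad(I+\mathsf F)\frac{\operatorname{Re}M}{|M|}=-\lambda|M| .$$
At $\eta=0$, the first identity gives $\mu_k\asymp\mu$. For $\eta>0$, it gives $\rho(\mathsf F)<1$ by Perron–Frobenius. The second identity then yields, for $0\le\lambda\le C_0$ and $\eta\le 1$,
$$\partial_\lambda U=-\langle\mathbf 1,\operatorname{Re}M\rangle=\lambda\big\langle|M|,(I+\mathsf F)^{-1}|M|\big\rangle\ge c\lambda .$$
Negative $\lambda$ are symmetric. Integrating and letting $\eta\downarrow0$ gives the quadratic bound. The Lipschitz property follows from the boundedness of $M$.

Uniqueness in (2) gives $M(-\bar z)=-\overline{M(z)}$. Hence $M(\mathrm i\eta)=\mathrm i\,y(\eta)$, where $y>0$ and $1/y=\eta+SDy$. In particular $y(0)=\sigma$. The expression
$$\eta\langle\mathbf 1,y\rangle+\tfrac12\langle y,SDy\rangle-\langle\mathbf 1,\log y\rangle-1$$
is stationary in $y$ at $y(\eta)$. Its total derivative in $\eta$ is therefore $\langle\mathbf 1,y\rangle=\partial_\eta U(\mathrm i\eta)$. Both it and $U(\mathrm i\eta)$ equal $\log\eta+o(1)$ as $\eta\to\infty$, so they coincide. Setting $\eta=0$ gives $U(0)$; compare the determinant formula in [22]. ∎

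### A.2 Lemma and Proof: Eigenvectors in the bulk

For a fixed $\mu_*\in(0,\mu(0))$, let $\mathcal B=\{i:\mu(\lambda_i)\ge\mu_*\}$.

**Lemma 2.** Uniformly in $i,i'\in\mathcal B$, we have $\|x_i\|_\infty\prec1$ and $\mathrm{av}_{\mathcal V_k}x_i\prec n^{-1/2}$, and w.h.p.
$$\mathrm{av}_{\mathcal V_k}(x_ix_{i'})=\delta_{ii'}\,\mu_k(\lambda_i)/\mu(\lambda_i)+O(n^{-1/12}).$$

*Proof.* Write $u_i=\sum_lc_l\psi_l$ and $y=(H-\lambda_i)u_i\in\mathcal M$. Then $\psi_l^{\mathsf T}y=(\omega_l-\lambda_i)c_l$. Apply Proposition 2(b) to a basis of $\mathcal M$, with $\eta=n^{\varepsilon-1}$:
$$1\ge\sum_l\frac{(\psi_l^{\mathsf T}y)^2}{(\omega_l-\lambda_i)^2+\eta^2}=\frac{\operatorname{Im}\,y^{\mathsf T}(H-\lambda_i-\mathrm i\eta)^{-1}y}\eta\ge\frac{c\|y\|^2}\eta .$$
Thus $\|y\|\prec n^{-1/2}$ and $\psi_l^{\mathsf T}y\prec n^{-1}$. It follows that $c_l\prec(1+n|\omega_l-\lambda_i|)^{-1}$. Proposition 2(a) gives $\sum_l|c_l|\prec1$. The first two claims now follow from Proposition 2(b).

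Discarding the terms with $|\omega_l-\lambda_i|>n^{-1/4}$ changes $u_i$ by a vector of norm $\prec n^{-1/4}$. Truncate $u_{i'}$ in the same way, with coefficients $c_l'$. Proposition 2(c) and the $\ell_1$ bounds give
$$u_i^{\mathsf T}P_ku_{i'}-\sum_lc_lc'_l\,d_k\frac{\mu_k(\omega_l)}{\mu(\omega_l)}\prec n^{-1/4},$$
where the sum is over the indices retained in both vectors. Replacing $\omega_l$ by $\lambda_i$ costs $O(n^{-1/12})$. Since $\sum_l c_lc_l'-\delta_{ii'}\prec n^{-1/4}$, the last claim follows. ∎

### A.3 Lemmas and Proofs: Arithmetic structure and eigenvalue gaps

Call $x$ a *$\delta$-quasimode* if $\|x\|=\sqrt n$ and $\operatorname{dist}((H-\lambda)x,\mathcal M)\le\delta\sqrt n$ for some $|\lambda|\le C_0$. Put $d_*=\frac12\min_kd_k$ and
$$h(\tau)=h_0\,(\log(3+\tau))^{-1/d_*}.$$

**Lemma 3.** There are constants $0<h_0<c_0<1$ such that, with probability at least $1-e^{-cn}$, the following hold.

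(a) Every $c_0$-quasimode has at least $c_0n$ coordinates with modulus in $[c_0,1/c_0]$.

(b) If $1\le\tau\le n^4$ and $x$ is an $(h(\tau)/\tau)$-quasimode, then $|\varphi_{\mathcal V_k}(\tau x)|\le1-h(\tau)^2$ for all $k$.

The same holds for any community sizes that are at least $d_*n$.

*Proof.* (a) Fix $x$ of norm $\sqrt n$, and let $R$ index its $\lceil n/2\rceil$ largest coordinates in modulus. The sums $\sum_{v'\in R}H_{vv'}x_{v'}$, for $v\notin R$, are independent. They have variances of order one and bounded fourth moments. By Paley–Zygmund, each is at distance at least $c$ from any prescribed number with probability at least $c$. Conditioning on the other entries gives, for every fixed $y$,
$$\mathbb P(\|Hx-y\|\le c\sqrt n)\le e^{-cn}.$$

Consider the vectors of norm $\sqrt n$ within $c'\sqrt n$ of a vector with at most $c'n$ nonzero entries. They have a $Cc'\sqrt n$-net of size $\exp(Cc'\log(1/c')n)$. The choices of $\lambda$ and of the element of $\mathcal M$ require nets of constant size. For small $c'$, a union bound shows that none of these vectors is a $c'$-quasimode. Every remaining vector has the stated spread, by [10, Lemma 3.4].

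(b) The constants below do not depend on $h_0$, which is chosen last. Suppose that (a) holds and that $x$ violates (b). Let $\tau\ge c_0$ be the smallest number for which $|\varphi_{\mathcal V_k}(\tau x)|\ge1-h(\tau)^2$ for some $k$. Then $\tau\le n^4$, and $x$ is an $(h(\tau)/\tau)$-quasimode by monotonicity. Let $T\in[\tau,2\tau)$ be an integer power of two, and put $h=h(T)\asymp h(\tau)$.

*Rounding.* For some phase $\vartheta$,
$$\sum_{v\in\mathcal V_k}\|\tau x_v-\vartheta\|_{\mathbb T}^2\le Ch^2n .$$
So there is $z$ with $\|z-\tau x\|\le Ch\sqrt n$ whose coordinates lie in $\vartheta'+2\pi\mathbb Z$ on $\mathcal V_k$ and in $h\mathbb Z$ elsewhere. Here $\vartheta'\in h\mathbb Z\cap[0,2\pi]$. Moreover,
$$\|(H-\lambda')z-y\|\le Ch\sqrt n\tag{3}$$
for some $\lambda'$ and $y\in\mathcal M$ in deterministic nets of size $n^{O(1)}$. Since $\|z\|\le CT\sqrt n$, a volume count leaves at most
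$$n^{O(1)}(CT/h)^n\,h^{d_*n}\tag{4}$$
possible triples $(z,\lambda',y)$.

We claim that
$$G(t):=\sum_v\|tz_v/\sqrt n\|_{\mathbb T}^2\ge c\min(t^2T^2,\,h^2n)\qquad(|t|\le1/h).\tag{5}$$
First replace $z$ by $\tau x$, and put $\tau'=|t|\tau/\sqrt n<\tau$. If $\tau'\le c_0$, the bound follows from (a). Otherwise it follows from the minimality of $\tau$. Passing from $\tau x$ to $z$ changes $\sqrt{G(t)}$ by at most $C|t|h$. This is small relative to both $|t|T$ and $h\sqrt n$ when $h_0$ is small and $n$ is large, which proves (5).

*Probability for one triple.* Fix a triple satisfying (5), and put $q=1/\log(T/h)$. Include each node in a set $R$ independently with probability $q$. Then
$$\mathbb E_R\int_{|t|\le1/h}\exp\Big(-c\sum_{v\in R}\|tz_v/\sqrt n\|_{\mathbb T}^2\Big)dt\le\int_{|t|\le1/h}e^{-c'qG(t)}dt\le\frac C{T\sqrt q}.$$
The last step uses $T\le2n^4$ and $qh^2\ge(\log n)^{-C}$ for large $n$. By Markov's inequality, we can fix $R$ with $|R|\le3qn$ for which the integral is at most three times this bound.

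Condition on all entries except those between $R^c$ and $R$. The coordinates $\xi_v$, $v\notin R$, of the vector in (3) are then independent. By (T1) and (T2), each lies in any given interval of length $2h$ with probability at most $Ch/(T\sqrt q)$. Hence (3) has probability at most
$$e^{Cn}\prod_{v\notin R}\mathbb Ee^{-\xi_v^2/h^2}\le\Big(\frac{Ch}{T\sqrt q}\Big)^n,$$
where we used $(T/h)^{|R|}\le e^{3n}$.

Multiplying by (4) gives $n^{O(1)}\big(Ch^{d_*}\sqrt{\log(T/h)}\big)^n$. Uniformly in $T$, the base is at most $Ch_0^{d_*}\sqrt{\log(1/h_0)}$. Choose $h_0$ to make this less than $1/2$, and sum over $k$ and the $O(\log n)$ values of $T$. ∎

**Lemma 4.** W.h.p., $\lambda_{i+1}-\lambda_i\ge n^{-4}$ for all $i$.

*Proof.* Delete a node $v$. Let $a_v$ be its column without the diagonal entry; it is independent of the remaining minor. Let $\mathcal A_v$ be the event that $|\psi^{\mathsf T}a_v|\le Cn^{-3}$ for some $\psi$ in a chosen orthonormal eigenbasis of the minor.

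Apply Lemma 3 to the minor. For inner $\psi$, part (b) and (T2) make the conditional characteristic function of $\psi^{\mathsf T}a_v$ negligible for $\sqrt n\le|t|\le n^3$. By (T1), this $\psi$ contributes $O(n^{-5/2})$ to $\mathbb P(\mathcal A_v)$. An outlier eigenvector is within $Cn^{-1/2}$ of $\mathcal M$, so it has $cn$ coordinates of modulus at least $cn^{-1/2}$. It contributes $O(n^{-1/2})$, by the Kolmogorov–Rogozin inequality. Thus $\mathbb P(\mathcal A_v)=O(n^{-1/2})$.

Suppose that $\lambda_{i+1}-\lambda_i<n^{-4}$. By interlacing, each minor has an eigenpair $(\sqrt n\lambda',\psi)$ with $|\lambda'-\lambda_i|<n^{-4}$. The eigenvalue equation for $u_i$ gives
$$|u_i(v)|\,|\psi^{\mathsf T}a_v|\le\sqrt n\,|\lambda_i-\lambda'| .$$
Whether $i$ is inner or an outlier, $|u_i(v)|\ge cn^{-1/2}$ for $cn$ nodes. So $cn$ of the events $\mathcal A_v$ occur. By Markov's inequality, this has probability $O(n^{-1/2})$. ∎

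### A.4 Lemma and Proof: The modes that carry the energy

Define
$$g_{ij}=\frac1{\sqrt r}\sum_{v\in\mathcal K_j}x_i(v),\qquad\beta_i=\frac{\prod_l(1-\nu_i\nu_l)}{\prod_{l\ne i}(\nu_i-\nu_l)} .$$
Write $\mathcal C_j$ in the basis $(u_i)$. If the eigenvalues are distinct and all $g_{ij}\ne0$, the inversion formula for Cauchy matrices [21] gives
$$(\mathcal C_j)_{ii'}=\frac{g_{ij}g_{i'j}}{nr(1-\nu_i\nu_{i'})},\qquad(\mathcal C_j^{-1})_{ii'}=\frac{nr\,\beta_i\beta_{i'}}{g_{ij}g_{i'j}(1-\nu_i\nu_{i'})}.\tag{6}$$
Set $\Xi_n=r(\sum_i|\beta_i|)^2$, or $\Xi_n=1$ if an eigenvalue is repeated. With $p_i=|\beta_i|/\sum_l|\beta_l|$,
$$\frac{E_j}{\Xi_n}=\sum_i\frac{p_i^2}{(1-\nu_i^2)\,g_{ij}^2}.\tag{7}$$
Let $\kappa=\alpha/20$ and $J=\{i:|\lambda_i|\le n^{-1/2+\kappa}\}$.

**Lemma 5.** W.h.p., $|J|\le Cn^{1/2+\kappa}$ and $p_i\le e^{-n^\kappa}$ for all $i\notin J$. The limit of $\Xi_n^{1/n}/n$ is as stated in Theorem 1.

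*Proof.* The bound on $|J|$ follows from Proposition 2(a). Put $\Gamma(\lambda)=\sum_l\log\max(|\lambda-\lambda_l|,n^{-4})$. For inner $i$, we have $\nu_i=O(n^{-1/2})$. Since $\operatorname{tr}A_{\rm nom}$ and $\operatorname{tr}A_{\rm nom}^2$ are $O(1)$, the numerator of $\beta_i$ is $1+o(1)$. By Lemma 4,
$$\log|\beta_i|=(n-1)\log\frac{\epsilon+\rho(A)}{\sqrt n}-\Gamma(\lambda_i)+O(\log n).\tag{8}$$

Let $\Delta(y)=\#\{l:\lambda_l\le y\}-n\int_{-\infty}^y\mu$, which vanishes for $|y|>\sqrt n$. Integration by parts gives
$$\Gamma(\lambda)-nU(\lambda)=-\int_{|y-\lambda|>n^{-4}}\frac{\Delta(y)}{y-\lambda}\,dy+O(1).$$
We have $\Delta\prec n^{1/5}$ everywhere, and $\Delta\prec1$ on a fixed neighborhood of zero. Outside that neighborhood, the kernels at a small $\lambda$ and at $0$ differ by $O(|\lambda|/y^2)$. Consequently $\Gamma(0)-nU(0)\prec n^{1/5}$ and, for all $|\lambda|\le C_0$,
$$\Gamma(\lambda)-\Gamma(0)-n\big(U(\lambda)-U(0)\big)\prec1+n^{1/5}|\lambda| .$$

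Some index $i_0$ has $\lambda_{i_0}\prec1/n$, and hence $\Gamma(\lambda_{i_0})-\Gamma(0)\prec1$. By Lemma 1, every inner $i\notin J$ has $\Gamma(\lambda_i)-\Gamma(0)\ge cn^{2\kappa}$. Now (8) proves the bound on $p_i$ for inner indices. It also gives
$$\max_{i\text{ inner}}\tfrac2n\log|\beta_i|=\log(n\varrho^2)-2U(0)+o(1).$$
For an outlier, the numerator of $\beta_i$ is at most $2^n$ and the denominator has modulus at least $c^nn^{-5K}$. So $|\beta_i|\le C^n$, whereas the inner maximum is at least $c^nn^{n/2}$. The formula for $U(0)$ completes the proof. ∎

### A.5 Lemma and Proof: Resampling the groups

Permutations within communities preserve the law of $A$. The joint law of $\widetilde A$, $\operatorname{spec}A$ and the spectra of the $\mathcal C_j$ is therefore the same for all groups with composition $\Phi$. We may thus draw the groups as follows.

Put $L=\lfloor n\min_kd_k/(mr)\rfloor\asymp n/r$. For each $j$ and $k$, assign to group $j$ a total of $r\Phi_{jk}$ *cells* in $\mathcal V_k$, each of size $L$. The $mr$ cells $B_b$ are disjoint, uniformly random and independent of $A$. Pick one uniform node $X_b$ from each cell, independently. The picks from the cells of group $j$ form $\mathcal K_j$.

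Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given $A$ and the cells. Under $\mathbb P_*$, each $g_{ij}$ is a sum of independent terms.

**Lemma 6.** Fix $\ell\in\mathbb N$. The following hold w.h.p.

(a) Every cell satisfies
$$|\varphi_{B_b}(\tau x)|\le\exp\big(-c\min(\tau^2,n^{-\kappa})\big)$$
in two cases: when $x=x_i$ is inner and $|\tau|\le n^3$; and when $x$ is a combination of at most $\ell$ vectors $x_i$, $i\in J$, with $\|x\|=\sqrt n$ and $|\tau|\le n^{1/2-2\kappa}$.

(b) Uniformly in $i,i'\in\mathcal B$,
$$\mathbb E_*g_{ij}=O(n^{-\alpha/12}),\qquad\operatorname{Cov}_*(g_{ij},g_{i'j'})=\delta_{ii'}\delta_{jj'}s_j(\lambda_i)+O(n^{-\alpha/12}).$$

(c) For inner $i$ and $y\ge n^{-3}$, we have $\mathbb P_*(|g_{ij}|\le y)\le Cy$.

(d) $\min_{i,j}|g_{ij}|\ge n^{-3}$.

*Proof.* (a) In the second case, $x$ is an $n^{-1/2+\kappa}$-quasimode. So Lemma 3(b) applies in both cases when $|\tau|\ge1$. Given $A$, each cell is a uniform sample of at least $cn^\alpha$ nodes of its community. By Hoeffding's inequality and a net of polynomial size, $\varphi_{B_b}(\tau x)$ differs from its community value by $O(n^{-\alpha/4})$, simultaneously for all the listed $(x,\tau)$. Thus $|\varphi_{B_b}(\tau x)|\le1-h(|\tau|)^2/2$ for $|\tau|\ge1$. For $0<|\tau|<1$, apply (T3) with $k=\lceil1/|\tau|\rceil$.

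(b) Hoeffding's inequality transfers the first and second moments in Lemma 2 to each cell, with error $O(n^{-\alpha/4})$. This gives the covariance. It also shows that the sum of $x_i$ over all cells of group $j$ is $\prec\sqrt n$. Hence $\mathbb E_*g_{ij}\prec\sqrt n/(L\sqrt r)\le Cn^{-\alpha/2}$.

(c) By (a), $|\mathbb E_*e^{\mathrm itg_{ij}}|\le\exp(-c\min(t^2,rn^{-\kappa}))$ for $|t|\le n^3$. Apply (T1).

(d) Part (c) and a union bound handle the inner indices. For an outlier,
$$\lambda_ix_i=\sqrt n\,\lambda_i\bar u_i+N\bar u_i+e,\qquad\|e\|\le C .$$
The first term is constant on $\mathcal V_k$. Also, $|e_v|\le n^{-1/4}$ at all but $O(\sqrt n)$ nodes. The entry $(N\bar u_i)_v$ is a linear form, of norm $1+o(1)$, in the vector
$$\Big(|\mathcal V_l|^{-1/2}\sum_{v'\in\mathcal V_l}N_{vv'}\Big)_{l\le K}.$$
By the central limit theorem for pairs of rows, the empirical law of these vectors over $v\in\mathcal V_k$ converges in probability to a nondegenerate Gaussian. Its mass on slabs of width $o(1)$ therefore tends to zero, uniformly over the slabs. It follows that any interval of length $n^{-2}$ contains $x_i(v)$ for only $o(n)$ nodes of $\mathcal V_k$.

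Given only $A$, the set $\mathcal K_j$ is uniform subject to its composition. Reveal all its members but one. The last is uniform among at least $cn$ nodes, and $|g_{ij}|<n^{-3}$ confines its value to such an interval. This has probability $o(1)$, and there are at most $K$ outliers. ∎

### A.6 Lemma and Proof: A local limit theorem given the coarse summary

Let $Y=(r^2\widetilde A_{jj'})_{j\le j'}\in\mathbb Z^{m'}$, where $m'=m(m+1)/2$. For $I\subset J\times\{1,\dots,m\}$ and $t\in\mathbb R^I$, put
$$\Psi(t,\theta)=\mathbb E_*\exp\Big(\mathrm i\sum_It_{ij}g_{ij}+\mathrm i\,\theta\cdot Y\Big),\qquad\Sigma(t)=\sum_Is_jt_{ij}^2 .$$

**Lemma 7.** For each $\ell$ there is $\gamma>0$ such that, w.h.p. and uniformly over $|I|=\ell$,
$$\int_{\|t\|\le n^{1/2+3\kappa}}\int_{[-\pi,\pi]^{m'}}\big|\Psi(t,\theta)-e^{-\Sigma(t)/2}\Psi(0,\theta)\big|\,d\theta\,dt=o\big((rn^\gamma)^{-m'}\big).$$

*Proof.* Write
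$$\theta\cdot(Y-\mathbb EY)=\sum_{b\le b'}\vartheta_{bb'}N(X_b,X_{b'}).\tag{9}$$
The coefficient $\vartheta_{bb'}$ is $\theta_{jj'}$ for cells of different groups $j,j'$. It is $2\theta_{jj}$ for distinct cells of group $j$, and $\theta_{jj}$ when $b=b'$. Given the picks alone, the entries of $N$ in (9) are independent and centered. We consider three ranges of frequencies.

*Range 1: some coefficient $\vartheta$ with $b\ne b'$ has $\|\vartheta\|_{\mathbb T}\ge n^\gamma/r$.* Choose disjoint families $\mathcal S_1,\mathcal S_2$ of $\lfloor r/2\rfloor$ cells from the corresponding group or groups. Condition on the other picks and apply Cauchy–Schwarz twice. With independent copies $X'_b$ of the picks, this gives $|\Psi(t,\theta)|^4\le\Omega(\theta)$, where
$$\Omega(\theta)=\mathbb E_*\exp\Big(\mathrm i\vartheta\!\!\sum_{b\in\mathcal S_1,\,b'\in\mathcal S_2}\!\!\big[N(X_b,X_{b'})-N(X'_b,X_{b'})-N(X_b,X'_{b'})+N(X'_b,X'_{b'})\big]\Big).$$
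This bound does not involve $I$ or $t$.

Except with probability $e^{-cr}$, at least half the cells in each family have $X_b\ne X_b'$. Averaging over $A$ first and using (T2), we obtain $\mathbb E\Omega(\theta)\le e^{-cn^{2\gamma}}+e^{-cr}$. By Jensen's and Markov's inequalities, the integral of $\Omega^{1/4}$ over this range is negligible w.h.p. So is the contribution of this range to the lemma.

Outside Range 1, we can write $\theta=\theta^0+\theta'$ modulo $2\pi$, where $\|\theta'\|_\infty\le n^\gamma/r$ and $\theta^0$ is diagonal with entries in $\{0,\pi\}$. Let $\Theta$ be the sum (9) for $\theta'$. If $\theta^0_{jj}=\pi$, each pick of group $j$ contributes an extra factor $(-1)^{A(X_b,X_b)}$ to $\Psi$.

*Range 2: $\theta^0\ne0$ or $\|t\|\ge n^{3\gamma}$.* Choose $j$ with $\theta^0_{jj}=\pi$ if there is one. Otherwise choose $j$ maximizing $\|t_{\cdot j}\|$. Apart from $\Theta$, a pick $v$ of group $j$ contributes $e^{\mathrm i\tau x(v)}$, possibly multiplied by $(-1)^{A_{vv}}$. Here $\tau=\|t_{\cdot j}\|/\sqrt r\le n^{1/2-7\kappa}$, and $x$ is as in the second case of Lemma 6(a).

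We claim that the cell average of this factor has modulus at most
$$\exp(-cn^{6\gamma}/r).\tag{10}$$
Without the sign, this follows from Lemma 6(a). With the sign and $\tau\ge n^{-\kappa}$, apply (T3) with $k=2$ and Lemma 6(a) at $2\tau$. With the sign and $\tau<n^{-\kappa}$, Lemma 2 and Hoeffding's inequality show that the average over a cell in $\mathcal V_k$ is $1-2Q_{kk}+o(1)$. This proves (10).

Fix in advance a family $\mathcal S$ of $\lceil rn^{-5\gamma}\rceil$ cells of group $j$. Let $\Theta_{\mathcal S}$ consist of the terms of $\Theta$ that involve $\mathcal S$. There are $O(r|\mathcal S|)$ such terms, with a bounded number of distinct coefficients. For every fixed even $k_0$, the moment bound for independent bounded variables gives
$$\mathbb E\sup_{\theta'}\Theta_{\mathcal S}^{k_0}\le Cn^{-3\gamma k_0/2}.$$
Hence $\mathbb E_*\sup_{\theta'}\Theta_{\mathcal S}^{k_0}\le n^{-\gamma k_0}$ w.h.p.

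Replace $e^{\mathrm i\Theta_{\mathcal S}}$ by its Taylor polynomial of degree $k_0-1$, at a cost of $n^{-\gamma k_0}$. The polynomial expands into $n^{O(1)}$ bounded monomials, each involving at most $2k_0$ picks. Condition on those picks and on all picks outside $\mathcal S$. The remaining expectation factorizes, and by (10) its modulus is at most $e^{-cn^\gamma}$.

Taking $k_0$ large makes $|\Psi(t,\theta)|$ smaller than any prescribed power of $1/n$. The same holds for $e^{-\Sigma(t)/2}|\Psi(0,\theta)|$: use this argument if $\theta^0\ne0$, and the Gaussian factor otherwise.

*Range 3: $\theta^0=0$ and $\|t\|<n^{3\gamma}$.* Write $\sum_It_{ij}(g_{ij}-\mathbb E_*g_{ij})=\sum_b\xi_b$, where $\xi_b$ is a centered function of $X_b$. We have
$$|\xi_b|\le\xi_*:=n^{4\gamma}r^{-1/2},\qquad|\vartheta_{bb'}|\le\vartheta_*:=2n^\gamma/r .$$
Let $\Theta_b$ consist of the terms of $\Theta$ that involve $b$. By a second moment bound and Markov's inequality, $\sum_b\mathbb E_*\sup_{\theta'}\Theta_b^2\le n^{3\gamma}$ w.h.p.

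For $0\le y\le1$, put $\phi(y)=\mathbb E_*\exp(\mathrm iy\sum_b\xi_b+\mathrm i\Theta)$. In the $b$-th term of $\phi'(y)$, expand $e^{\mathrm iy\xi_b+\mathrm i\Theta_b}$ to first order. The constant term vanishes because $\xi_b$ is centered. The remainders, and the cost of restoring this exponential in the variance term, sum to $O(n^{12\gamma}r^{-1/2})$. Writing $\mathbb E_b$ for the average over $X_b$ alone, we get
$$\Big|\phi'(y)+y\,\phi(y)\sum_b\mathbb E_*\xi_b^2\Big|\le Cn^{12\gamma}r^{-1/2}+\sum_b\mathbb E_*\big|\mathbb E_b[\xi_b\Theta_b]\big| .\tag{11}$$

Regard $\xi_b$ as a vector supported on $B_b$, and put $z=N\xi_b/L$. Then
$$\mathbb E_b[\xi_b\Theta_b]=\sum_{b'\ne b}\vartheta_{bb'}z(X_{b'})+O(\vartheta_*\xi_*).$$
The $\mathbb P_*$-variance of this sum is at most $\vartheta_*^2\|z\|^2/L\le C\vartheta_*^2\xi_*^2n/L^2$. By Hoeffding's inequality, every row sum of $N$ over the cells of one group, omitting $B_b$, is $\prec\sqrt n$. So the $\mathbb P_*$-mean is $\prec\vartheta_*\xi_*\sqrt n/L$. The last term in (11) is therefore at most
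$$Cn^{6\gamma}\big(\sqrt{r/n}+r^{-1/2}\big)\le Cn^{6\gamma-\alpha/2}.$$

Lemma 6(b) and Hölder continuity give $\sum_b\mathbb E_*\xi_b^2=\Sigma(t)+O(n^{6\gamma-\alpha/12})$. Integrating (11) and restoring the means yields
$$\big|\Psi(t,\theta)-e^{-\Sigma(t)/2}\Psi(0,\theta)\big|\le Cn^{12\gamma-\alpha/12}.$$
Range 3 has volume at most $Cn^{3\gamma\ell}(n^\gamma/r)^{m'}$. It suffices to choose $\gamma$ with $(3\ell+12+2m')\gamma<\alpha/12$. ∎

### A.7 Proof of Theorem 1

Invertibility follows from (6), Lemma 4 and Lemma 6(d). We have $1-\nu_i^2\ge c/n$ for all $i$, and $\nu_i=o(1)$ on $J$. By (7), Lemma 5 and Lemma 6(d), w.h.p.
$$\frac{E_j}{\Xi_n}=(1+o(1))\sum_{i\in J}\frac{p_i^2}{g_{ij}^2}+o(1).\tag{12}$$

Let $\mathcal G$ be generated by $A$, the cells and $Y$. We compute the joint Laplace transform of the sums in (12) given $\mathcal G$.

Put $p_*=n^{-1/2-2\kappa}$. Deleting the weights below $p_*$ gives a lower bound for each sum, and raising them to $p_*$ gives an upper bound. In both cases the weights sum to $1+o(1)$, by Lemma 5. It therefore suffices to treat weights $\tilde p_i\ge p_*$ on a subset of $J$, determined by $A$, with $\sum_i\tilde p_i\to1$.

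Fix $y_1,\dots,y_m>0$. Put $a_{ij}=y_j\tilde p_i$ and $\chi(x)=1-e^{-1/(2x^2)}$, with $\chi(0)=1$. This function is smooth, and it and all its derivatives are integrable. So $\widehat\chi$ is bounded and decays faster than any power. Define
$$\Pi(g)=\prod_{i,j}\big(1-\chi(g_{ij}/a_{ij})\big),\qquad e_\ell(g)=\sum_{|I|=\ell}\prod_I\chi(g_{ij}/a_{ij}).$$

Let $g^\circ_{ij}$ be independent $\mathcal N(0,s_j)$ variables, and let $\mathbb E_\circ$ average over them. The classical identity $\mathbb E\,e^{-a^2/(2Z_1^2)}=e^{-a}$, for $a\ge 0$, gives
$$\mathbb E_\circ\Pi(g^\circ)=\exp\Big(-\sum_{i,j}\frac{a_{ij}}{\sqrt{s_j}}\Big)\longrightarrow\exp\Big(-\sum_j\frac{y_j}{\sqrt{s_j}}\Big)=\mathbb E\exp\Big(-\sum_j\frac{y_j^2}{2s_jZ_j^2}\Big).$$
It also gives $\mathbb E_\circ e_\ell(g^\circ)\le C^\ell/\ell!$.

Fix $\ell$, and take $\gamma$ from Lemma 7. Let $\mathcal Y$ be the set of integer points within $rn^\gamma$ of $\mathbb EY$. Each entry of $Y$ has variance $O(r^2)$, so $Y\in\mathcal Y$ w.h.p. For $|I|=\ell$ and $\mathbf y\in\mathcal Y$, Fourier inversion in both variables and Lemma 7 give
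$$\Big|\mathbb E_*\Big[\mathbf 1_{Y=\mathbf y}\Big(\prod_I\chi\Big(\frac{g_{ij}}{a_{ij}}\Big)-\mathbb E_\circ\prod_I\chi\Big(\frac{g^\circ_{ij}}{a_{ij}}\Big)\Big)\Big]\Big|\le o\big((rn^\gamma)^{-m'}\big)\prod_Ia_{ij}.$$
The frequencies $\|t\|>n^{1/2+3\kappa}$ contribute negligibly, because for them some $a_{ij}|t_{ij}|$ is at least $cn^\kappa$.

Sum over $I$ and $\mathbf y$, using $\sum_I\prod_Ia_{ij}=O(1)$ and $|\mathcal Y|=O((rn^\gamma)^{m'})$. We conclude that
$$\mathbb E[e_\ell(g)\mid\mathcal G]-\mathbb E_\circ e_\ell(g^\circ)\to0$$
in probability. The Bonferroni inequalities give $|\Pi-\sum_{\ell<\ell_0}(-1)^\ell e_\ell|\le e_{\ell_0}$. Letting $n\to\infty$ and then $\ell_0\to\infty$, we obtain $\mathbb E[\Pi(g)\mid\mathcal G]-\mathbb E_\circ\Pi(g^\circ)\to0$ in probability.

The conditional Laplace transforms thus converge to that of $(1/(s_jZ_j^2))_j$. Apply the continuity theorem along subsequences on which convergence is almost sure for all rational $y_j$. This proves the limit law given $\mathcal G$. The tower property gives it conditionally on $(\widetilde A,\operatorname{spec}A)$.

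For the worst-case energy, test (6) on the vector with coordinates $\beta_i/g_{ij}$ for $i\in J$ and zero otherwise. This gives
$$\operatorname{tr}\mathcal C_j^{-1}\ge\lambda_{\max}(\mathcal C_j^{-1})\ge(1-o(1))\,nr\sum_{i\in J}\frac{\beta_i^2}{g_{ij}^2}.$$
By (12) and the limit law, the ratio of the outer terms tends to one in probability. The growth of $\Xi_n$ was proved in Lemma 5. ∎

### A.8 Proofs of Corollary 1 and Proposition 1

The limit law has no ties. Theorem 1 therefore gives $\mathbb P(j^*=j\mid\widetilde A,\operatorname{spec}A)\to\pi_j$ in probability, which proves the formula for the success probability.

Suppose that $s_j>s_{j'}$. Exchanging $Z_j$ and $Z_{j'}$ maps the event that $j'$ attains the maximum into the event that $j$ does, and misses a part of positive probability. Hence $\pi_j>\pi_{j'}$. All $\pi_j$ are positive, so $\max_j\pi_j<1$. The formula for $m=2$ holds because $Z_2/Z_1$ is standard Cauchy. This proves Corollary 1.

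For Proposition 1, minimize $\|\widetilde A-\Phi'Q'\Phi'^{\mathsf T}\|$ over symmetric $Q'\in[0,1]^{K\times K}$ and row-stochastic $\Phi'$ that contain every row of $I_K$. This set is compact, and $\widetilde A\to\Phi Q\Phi^{\mathsf T}$ in probability.

The limit has rank $K$. In any exact factorization of it, the rows of $Q'\Phi'^{\mathsf T}$ are linearly independent and are the vertices of the convex hull of its rows. The rows of $\Phi'$ are then the barycentric coordinates. So the factorization is unique up to relabeling, and the minimizer is consistent for $\Phi$ and $Q$, hence also for $d$.

Finally, (1) gives $\sigma_k^2S_{kk}d_k\le1$, so $\sigma$ is locally bounded above and below as a function of $(Q,d)$. Uniqueness then makes it continuous, and the plug-in scores are consistent. ∎

### A.9 Proof of Theorem 2

Finiteness follows from $\mu_k\asymp\mu$. By (6), $\det\mathcal C_j$ equals $\prod_ig_{ij}^2$ times a factor independent of $j$. It suffices to show that, in probability,
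$$\frac1n\sum_i\log g_{ij}^2\longrightarrow\int\mathbb E\log\big(s_j(\lambda)Z_1^2\big)\,\mu(\lambda)\,d\lambda=\mathbb E\log Z_1^2-\mathrm{KL}_j .$$

First truncate the logarithm to $[-R,R]$. Consider distinct $i,i'\in\mathcal B$. By Lemma 2, Lemma 6(b) and Lindeberg's theorem, the $\mathbb P_*$-law of $(g_{ij},g_{i'j})$ approaches that of independent centered Gaussians with variances $s_j(\lambda_i)$ and $s_j(\lambda_{i'})$, uniformly in the pair. The fraction of indices outside $\mathcal B$ is at most $4\mu_*+o(1)$. Chebyshev's inequality and Proposition 2(a), followed by $\mu_*\downarrow0$, prove the truncated statement.

Since $n^{-1}\sum_ig_{ij}^2=1$, the upper truncation changes the average by at most $e^{-R}$. On the event in Lemma 6(d), part (c) of that lemma bounds the $\mathbb P_*$-expected effect of the lower truncation by
$$C\int_R^{6\log n}e^{-y/2}\,dy+\frac{6K\log n}n .$$
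Letting $n\to\infty$ and then $R\to\infty$ finishes the proof. ∎

### A.10 Proof of Theorem 3

We first take general $Q$ and $\Phi$. Let $f>0$ satisfy $QDf=\varrho f$ and $\sum_kd_kf_k^2=1$. By Perron–Frobenius and Davis–Kahan, $x_n$ (with the appropriate sign) is within Euclidean distance $O(1)$ of the vector equal to $f_k$ on $\mathcal V_k$. Also, $(1-\nu_n^2)^{-1}\sim n\varrho/(2\epsilon)$, and $|\nu_i|\le1-c$ for $i<n$. Therefore
$$(I-A_{\rm nom}^2)^{-1}=I+(1+o(1))\frac\varrho{2\epsilon}\,x_nx_n^{\mathsf T}+R,\qquad0\preceq R\preceq CA_{\rm nom}^2 .$$
In particular, $R_{vv}=O(1/n)$ and $\|R\|=O(1)$. Now $r\theta_j$ is the average diagonal entry of this matrix over $\mathcal K_j$, and $\operatorname{tr}\mathcal C_j$ is its quadratic form at $w_j$. Hence, in probability,
$$r\theta_j-1\to\frac\varrho{2\epsilon}\sum_k\Phi_{jk}f_k^2,\qquad\operatorname{tr}\mathcal C_j\to\frac\varrho{2\epsilon}(\Phi_jf)^2 .\tag{13}$$

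In the planted partition model,
$$f_k=\frac{q\,d^{\mathsf T}f}{\varrho-(p-q)d_k}.$$
So $f_k-f_l$ has the sign of $(p-q)(d_k-d_l)$.

For the scores, put $y_k=d_k\sigma_k$, $a=q(1-q)\sum_ky_k$ and
$$b=p(1-p)-q(1-q)=(p-q)(1-p-q).$$
Equation (1) reads $1/\sigma_k=a+by_k$. Thus $d_k=y_k(a+by_k)$, and for $k\ne l$,
$$d_k-d_l=(y_k-y_l)\big(a+b(y_k+y_l)\big).$$
The last factor is positive because $b>-q(1-q)$. Hence $1/\sigma_k-1/\sigma_l=b(y_k-y_l)$ has the sign of $b(d_k-d_l)$. When $p+q<1$, this is the sign of $f_k-f_l$.

Together with (13) and $\Phi=I$, this proves the reversal. W.h.p. the maximizer of average controllability is the fixed group of smallest score, so Corollary 1 gives its success probability. The $\pi_j$ are distinct and sum to one, so their minimum is below $1/K$. ∎
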